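# BIPS: Bi-Probe Sketches and the Tight Sketching Complexity of the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear sketches let a learner track a large matrix in reduced memory. Li, Nguyen and Woodruff raised the question of how many linear measurements are needed to estimate its nuclear norm, or another Schatten norm. Recent work answers this up to polylogarithmic factors. We answer it up to constants. For every fixed accuracy and every $p\ge1$ that is not an even integer, the Schatten-$p$ norm of an $n\times n$ matrix has sketching complexity $\Theta\big(n^2/(\log n)^{2\min\{p,2\}}\big)$. For the nuclear norm, the complexity is $\Theta\big(n^2/(\varepsilon^2\log^2n)\big)$, with universal constants, for each $\varepsilon\le1/2$ and all large $n$. The upper bound is attained by **BIPS**, which cancels the bias of a two-sided random sketch with two random probes. The lower bound holds for arbitrary linear sketches.

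## 1 Introduction

Many matrices in machine learning are built by addition. Gradients are summed over workers, second moments over samples, and weights over updates. A linear sketch follows such a sum without storing it. Basic quantities to recover from the sketch are the Schatten norms $\|A\|_p=(\sum_i\sigma_i(A)^p)^{1/p}$. The case $p=1$ is the nuclear norm, the usual measure of complexity in low-rank learning.

A *sketch of dimension $k$* is a random linear map $\mathcal L:\mathbb R^{n\times n}\to\mathbb R^k$, drawn independently of the input. It comes with a measurable, possibly randomized decoder that knows $\mathcal L$. We study the least dimension $k_{p,\varepsilon}(n)$ for which

$$
\Pr\big[(1-\varepsilon)\|A\|_p\le \mathrm{Dec}(\mathcal L,\mathcal LA)\le(1+\varepsilon)\|A\|_p\big]\ge\tfrac23\qquad\text{for every }A\in\mathbb R^{n\times n}. \tag{1}
$$

**Moment-based sketches.** For even $p$, the quantity $\|A\|_p^p$ is a polynomial in $A$. It has an unbiased estimator built from cycles in a two-sided Gaussian sketch [1]. The resulting dimension $n^{2-4/p}$ is optimal [2].

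> **Limitation 1.** *The tight bounds cover only even $p$, which excludes the nuclear norm.*

**Near-optimal bounds.** For the nuclear norm, the bounds in [1] were polynomially far apart. Yang [3] recently showed that the complexity is $n^2$ up to polylogarithmic factors. Storing the matrix costs $n^2$, so these factors are the entire benefit of sketching.

> **Limitation 2.** *To our knowledge, the order of the saving over storing the matrix is unknown.*

**Probe-corrected random subspaces.** Our starting point comes from bilevel optimization. Zhang, Kong, Zhang and Yuan [4] observe that placing the same random projector on both sides of a Hessian creates a trace term and a transpose term. Their method, BROS, cancels both with auxiliary random probes while working inside the subspace.

A nonpolynomial spectral sum is harder, because the projector meets itself at every order. We choose probes that cancel these interactions at all orders simultaneously. We call the resulting method BIPS (**BI**-**P**robe **S**ketch). Our contributions are as follows.

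**C1. An all-order bi-probe correction.** We multiply the rows and columns of a two-sided sketch by independent complex probes. The corrected sketch approximately preserves the resolvent trace of the input, with no assumption on its spectrum.

**C2. A matching lower bound for every linear sketch.** We construct a random matrix of small Schatten norm that acts as Gaussian noise on any $k$ fixed measurements. The trace and transpose terms also drive this analysis.

**C3. Tight complexity.** Together, these results determine the order in $n$ for every non-even $p\ge1$. For the nuclear norm they also determine the dependence on $\varepsilon$.

**Table 1.** Sketch dimension for fixed $\varepsilon$ and large $n$.

| Norm | Work | Lower bound | Upper bound |
|---|---|---|---|
| even $p\ge4$ | [1, 2] | $n^{2-4/p}$ | $n^{2-4/p}$ |
| nuclear | [3]† | $n^2/(\log n)^{O_\varepsilon(1)}$ | $n^2(\log\log n)^2/\log n$ |
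| **nuclear** | **this paper** | $n^2/(\varepsilon^2\log^2n)$ | $n^2/(\varepsilon^2\log^2n)$ |
| **$1<p<2$** | **this paper** | $n^2/(\log n)^{2p}$ | $n^2/(\log n)^{2p}$ |
| **non-even $p>2$** | **this paper** | $n^2/\log^4n$ | $n^2/\log^4n$ |

† These two expressions are quoted from memory and may differ between versions of [3]. No proof below uses them.

**Notations.** Throughout, $p\in[1,\infty)$ and $q:=\min\{p,2\}$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Constants $c,C$ depend only on $p$ and may change from line to line. The phrase "$n$ large" and the notation $o(\cdot)$ may depend on both $p$ and $\varepsilon$.

## 2 Schatten norm estimation via bi-probe sketches (BIPS)

### 2.1 Two-sided sketching and its bias

Let $P_1,P_2\in\mathbb R^{n\times m}$ have independent $N(0,1/m)$ entries. We store the $m^2$ linear measurements

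$$Y=P_1^\top AP_2 .$$

**Key limitation of the uncorrected sketch.** The lift $Q_1=P_1P_1^\top$ has mean $I$, but for any fixed matrix $N$,

$$\mathbb E[Q_1NQ_1]=N+\tfrac1m\big(N^\top+\operatorname{tr}(N)I\big). \tag{2}$$

This is the Gaussian form of the distortion identified in [4]. Its effect on the spectrum is large. For $A=I$ we have $\mathbb E\|Y\|_1\le\sqrt{mn}$, whereas $\|A\|_1=n$.

### 2.2 Bi-probe recovery of spectral sums

A *probe* is a variable $\zeta=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. It satisfies $\mathbb E\zeta=1$ and $\mathbb E\zeta^j=0$ for all $j\ge2$. Hence, for every $f$ holomorphic near the disc $|z|\le2$,

$$\mathbb E[\zeta f(\zeta)]=f(0). \tag{3}$$

Draw one probe for each row and each column of $Y$. Set $W=\operatorname{diag}(\zeta_1,\dots,\zeta_{2m})$ and

$$
D=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad P=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix},\qquad Z=WP^\top DP=W\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
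$$

The decoder can form $Z$. Its nonzero eigenvalues are those of $QD$, where

$$Q=PWP^\top=\sum_{i=1}^{2m}\zeta_iv_iv_i^\top$$

and $v_i$ is the $i$th column of $P$. By (3), averaging over $\zeta_i$ removes every further occurrence of $v_i$ from a product that contains $\zeta_iv_iv_i^\top$. For example, with probes inserted, the right side of (2) becomes $(1-1/m)N$.

### 2.3 The decoder

Let $\rho$ be the universal constant in Lemma 1 below, and let $C_0=C_0(p)\ge1$ be large. Set

$$
m=\Big\lceil\frac{C_0\,n}{\varepsilon(\log n)^q}\Big\rceil,\quad \ell=\lceil2p\rceil+2,\quad K=\frac{\log n}{20\ell},\quad t_0=n^{-1/(10p)},\quad t_1=\frac K\rho .
$$

Define $\varphi(u)=(1-e^{-u^2/K}\cos u)^\ell$ and $c_\varphi=\int_0^\infty\varphi(u)u^{-1-p}\,du$. A change of variables gives

$$\sigma^p=\frac1{c_\varphi}\int_0^\infty\varphi(t\sigma)\,\frac{dt}{t^{1+p}}\qquad(\sigma\ge0). \tag{4}$$

The decoder estimates the range $t<t_0$ without correction, estimates $t_0\le t\le t_1$ with probes, and drops the rest. Given a guess $R$ for $\|A\|_p$, put $\beta=Rn^{-1/p}(n/m)^{1/q}$ and

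$$
\widehat E_R=\frac{\beta^p}{c_\varphi}\left[\int_0^{t_0}\sum_i\varphi\Big(\frac{t\sigma_i(Y)}\beta\Big)\frac{dt}{t^{1+p}}+\frac12\operatorname{Re}\int_{t_0}^{t_1}\operatorname{tr}\varphi\Big(\frac{tZ}\beta\Big)\frac{dt}{t^{1+p}}\right]. \tag{5}
$$

> **Algorithm 1: BIPS**
> 1. Store $Y=P_1^\top AP_2$. If $Y=0$, return $0$.
> 2. Draw the probes and form $Z$. Let $R$ be the least integer power of two with $R\ge n\|Y\|_F$.
> 3. Repeat $\lceil3\log_2n\rceil$ times: if $\widehat E_R\ge(R/4)^p$, return $\widehat E_R^{1/p}$; otherwise halve $R$.
> 4. Return $0$.

## 3 Accuracy analysis for BIPS

The first result says that the corrected sketch preserves resolvent traces away from the real axis. Its hypothesis only fixes the scale of $A$. All proofs are in Appendix B.

> **Lemma 1 (Resolvent preservation).** There are universal constants $\rho\ge1$ and $c,C>0$ with the following property. Let $n$ be large, $n/\log^2n\le m\le n$, and $\|A\|_q^q\le m$. Put
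> $$\Omega=\{w\in\mathbb C:\ |w|\ge\rho,\ |\operatorname{Im}w|\ge|\operatorname{Re}w|/2\}.$$
> There is an event $\mathcal R$, of probability at least $1-e^{-cm}$, on which $Z$ has no eigenvalue in $\Omega$. For every $w\in\Omega$,
> $$\mathbb E\Big[\mathbf 1_{\mathcal R}\,\big|\operatorname{tr}Z(w-Z)^{-1}-\operatorname{tr}D(w-D)^{-1}\big|\Big]\le\frac{Cn}{\sqrt m}.$$

> **Theorem 1 (Main guarantee of BIPS).** For every $p\ge1$, $\varepsilon\in(0,1)$ and large $n$, Algorithm 1 satisfies (1) with success probability $1-o(1)$. Hence
> $$k_{p,\varepsilon}(n)\le \frac{Cn^2}{\varepsilon^2(\log n)^{2q}}.$$

**Origin of the logarithm.** Passing from resolvents to $\varphi(t\,\cdot)$ amplifies errors exponentially in $t$. Lemma 1 leaves room for amplification by a small power of $n$, so the decoder can use $t$ up to order $\log n$. The Gaussian factor in $\varphi$ prevents very large singular values from increasing the amplification.

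## 4 Memory lower bound

Call a deterministic sketch *orthonormal* if $\mathcal LA=(\langle M_a,A\rangle)_{a\le k}$ for Frobenius-orthonormal matrices $M_a$. Every linear map of dimension at most $k\le n^2$ is a function of such a sketch.

Our hard inputs are sums of rank-one spikes hidden by a random mask. Independent Gaussian entries make a good mask for $p>2$, but their norm is too large for $p<2$. The next lemma gives the same protection at the required cost.

> **Lemma 2 (A mask of small norm).** For every integer $r\in[n^{2/3},n]$ there are a random matrix $H$ and a $\sigma$-field $\mathcal F$ such that
> $$\mathbb E\|H\|_p\le Cn^{1+1/p}\big((r/n)^{1/q}+n^{-1/6}\big)$$
> and the following holds. For every orthonormal sketch with $k\le r^2$, the conditional law of $\mathcal LH$ given $\mathcal F$ is $N(0,\Gamma)$, where
> $$\Gamma\succeq n^{2/3}I,\qquad \mathbb E\operatorname{tr}\Gamma^{-2}\le Ck/r^2 .$$

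> **Theorem 2 (Lower bound for all linear sketches).**
>
> (i) Let $p\ge1$ not be an even integer, and let $\varepsilon\in(0,1)$. There is $c_{p,\varepsilon}>0$ such that $k_{p,\varepsilon}(n)\ge c_{p,\varepsilon}\,n^2/(\log n)^{2q}$ for large $n$.
>
> (ii) There is a universal $c>0$ such that $k_{1,\varepsilon}(n)\ge c\,n^2/(\varepsilon^2\log^2n)$ for every $\varepsilon\in(0,1/2]$ and large $n$.

**Optimality of two-sided sketches.** Theorems 1 and 2 match. Thus no choice of linear measurements improves on $P_1^\top AP_2$ by more than a constant factor. Since part (i) allows $\varepsilon$ close to $1$, every fixed approximation factor requires the same order in $n$.

## 5 Conclusion and future work

We extended probe-based bias correction from one Hessian action to spectral sums, and used it to determine the sketching complexity of all non-even Schatten norms with $1\le p<\infty$. The results count real-valued measurements and hold $\varepsilon$ fixed as $n$ grows. We have not determined the bit complexity, the complexity when $\varepsilon$ shrinks with $n$, or the optimal dependence on $\varepsilon$ for $p>1$.

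# Appendix

## A Related work

**Sketching Schatten norms.** Two-sided Gaussian sketches and cycle estimators come from [1], and [5] develops cycle estimators for covariance spectra. The closest work is [3]. As we recall it, its upper bound separates large singular values from a residual whose moments are estimated, and its lower bound uses moment-matched spectra with random singular vectors. We share these broad strategies. Our sharp logarithms come from Lemmas 1 and 2.

**Bias correction.** The use of auxiliary probes to cancel the trace and transpose terms comes from [4]. Complex random variables with vanishing moments were used for subgraph counting in [6]. Contour-integral estimators of spectra appear in [7], and leave-one-out resolvent arguments are standard in random matrix theory.

**Nonsmooth functionals and two-sided queries.** Trigonometric approximation, moment matching and the $\chi^2$ expansion of Lemma 8 follow the methods of [8, 9, 10]. Amsel et al. [11] showed that about $\sqrt k$ left and right products suffice to approximate from a $k$-dimensional matrix family. Lemma 6 is a related statement for Gaussian queries that do not depend on the family.

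## B Theoretical analysis

### B.1 Standard facts

**(F1)** [12] The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. If $G$ has $m$ columns and independent $N(0,1/m)$ entries, then for fixed $N$ we have $\|NG\|\le\|N\|_F/\sqrt m+2\|N\|$ with probability at least $1-e^{-m/2}$.

**(F2)** [13] For $N\succeq0$ and a standard Gaussian vector $g$, we have $g^\top Ng\le2\operatorname{tr}N+3t\|N\|$ with probability at least $1-e^{-t}$.

**(F3)** [13] If $X^{(i)}$ is obtained from $X$ by resampling the $i$th independent input, then $\operatorname{Var}X\le\frac12\sum_i\mathbb E|X-X^{(i)}|^2$. A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

**(F4)** [14, Lemma 3.4] Independent random symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$.

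**(F5)** [15] An entire function of exponential type at most $a$ satisfies $|f(z)|\le e^{a|\operatorname{Im}z|}\sup_{\mathbb R}|f|$.

### B.2 Proof roadmap

- **Step 1 (cancelling the bias).** Lemmas 3 and 4 bound the resolvent. Identity (3) then gives Lemma 1.
- **Step 2 (recovering the norm).** Lemma 5 analyzes (5) by a contour integral.
- **Step 3 (building the mask).** Lemma 6 shows that low-rank noise covers most measurement directions. Summing over ranks gives Lemma 2.
- **Step 4 (hiding the spikes).** Lemma 7 constructs two laws for the spike amplitudes. Lemma 8 shows that the mask hides their difference.

### B.3 Supporting lemmas

**Lemma 3 (Splitting the spectrum).** Let $\|A\|_q^q\le m$ and $b\ge1$. Write $A=A_h+A_l$, where $A_h$ contains the singular values above $b$. Then $\operatorname{rank}A_h\le m/b$. Moreover, $\|P_1^\top A_lP_2\|\le9b$ with probability at least $1-2e^{-m/2}$.

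*Proof.* The rank is at most $m/b^q\le m/b$. Also $\|A_l\|\le b$ and $\|A_l\|_F^2\le b^{2-q}m\le b^2m$. By (F1), $\|A_lP_2\|\le3b$, and therefore $\|A_lP_2\|_F\le3b\sqrt m$. Now apply (F1) to $P_1$, conditionally on $P_2$. ∎

Apply this split at a large universal threshold $b_0$. Correspondingly, write $D=U\Lambda U^\top+D_l$. Here $U$ is block diagonal and holds the left and right singular vectors of $A_h$, the matrix $\Lambda$ is real symmetric, and $\|D_l\|\le b_0$. Call a pair $(P,W)$, with $W$ diagonal and $\|W\|\le2$, *regular* if

$$
\|U^\top QU-I\|\le\tfrac15,\qquad\|U^\top P\|\le3,\qquad\|P^\top D_lP\|\le9b_0,\qquad\|P\|\le3\sqrt{n/m}. \tag{6}
$$

Set $\rho=4000b_0$.

**Lemma 4 (Resolvent bound).** If $(P,W)$ is regular and $w\in\Omega$, then $w-QD$ is invertible and $\|w(w-QD)^{-1}\|\le Cn/m$.

*Proof.* For real $\lambda$ and $w\in\Omega$,

$$\frac{\max\{|\lambda|,|w|\}}{|w-\lambda|}\le\frac{|w|}{|\operatorname{Im}w|}\le\sqrt5. \tag{7}$$

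Put $\Theta=U^\top QU$ and $N=\Lambda(w-\Lambda)^{-1}$. Then $w-\Theta\Lambda=(I-(\Theta-I)N)(w-\Lambda)$. By (6) and (7), this matrix is invertible and $\|\Lambda(w-\Theta\Lambda)^{-1}\|\le5$.

We use two identities for matrices $x,y$ of compatible sizes:

$$(w-xy)^{-1}x=x(w-yx)^{-1},\qquad w(w-xy)^{-1}=I+x(w-yx)^{-1}y. \tag{8}$$

Take $x=WP^\top U\Lambda$ and $y=U^\top P$. Then $yx=\Theta\Lambda$, and $Z_h:=xy$ satisfies

$$\|(w-Z_h)^{-1}x\|\le30,\qquad\|(w-Z_h)^{-1}\|\le91/|w|.$$

Since $\|Z-Z_h\|\le18b_0$ and $|w|\ge\rho$, a Neumann series gives $(w-Z)^{-1}=T(w-Z_h)^{-1}$ with $\|T\|\le2$. Using $WP^\top D=xU^\top+WP^\top D_l$, we obtain

$$\|(w-Z)^{-1}WP^\top D\|\le C\sqrt{n/m}.$$

Finally, (8) gives $w(w-QD)^{-1}=I+P(w-Z)^{-1}WP^\top D$. ∎

**Proof of Lemma 1.** Let $\mathcal R$ be the event that $(P,W)$ is regular.

*Step 1: regularity with a margin.* Let $\mathcal E$ be the event that (6) holds with $1/10$ in place of $1/5$, and that $|U^\top v_i|^2\le1/40$ for all $i$.

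Each of the two diagonal blocks of $U^\top QU-I$ has the form $m^{-1}\sum_i(\zeta_ig_ig_i^\top-I)$, with $g_i$ standard Gaussian in dimension $h\le m/b_0$. Its real and imaginary parts are centered real symmetric matrices. Their quadratic forms at a unit vector are averages of independent variables with universally bounded subexponential norm. Bernstein's inequality and a $1/4$-net bound the failure probability by $C9^he^{-cm}$. This is exponentially small in $m$ when $b_0$ is large.

The other conditions follow from (F1), (F2) and Lemma 3. Thus $\Pr(\mathcal E^c)\le e^{-cm}$.

Let $\mathcal E_i$ be the event that the pair is regular for every replacement of $\zeta_i$ by a number $z$ with $|z|\le2$. This event does not depend on $\zeta_i$. On $\mathcal E$, such a replacement changes $U^\top QU$ by at most $4/40$. Hence $\mathcal E\subseteq\mathcal E_i\subseteq\mathcal R$.

*Step 2: bias.* Fix $w\in\Omega$. Let $S=w(w-QD)^{-1}$ on $\mathcal R$, and $S=0$ otherwise. By Lemma 4, $\|S\|\le Cn/m$ always. Put $N=D(w-D)^{-1}$, so that $\|N\|\le\sqrt5$.

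Let $X(w)$ be the difference of traces in Lemma 1 on $\mathcal R$, and zero otherwise. The matrices $Z$ and $QD$ have the same nonzero eigenvalues. With the resolvent identity, this gives

$$X(w)=\mathbf 1_{\mathcal R}\,w\big[\operatorname{tr}(w-QD)^{-1}-\operatorname{tr}(w-D)^{-1}\big]=\operatorname{tr}[(Q-I)NS]. \tag{9}$$

Let $S_i$ be $S$ computed with $v_i$ replaced by zero. It is independent of $(v_i,\zeta_i)$. On $\mathcal E_i$, the matrix $S$ extends holomorphically in $\zeta_i$ to a neighborhood of the closed disc of radius $2$. Its value at zero is $S_i$, because zeroing a column preserves the last three conditions in (6). Therefore (3) gives

$$\mathbb E_{\zeta_i}[\zeta_iS]=S_i\qquad\text{on }\mathcal E_i.$$

Write $\mathbb E v_iv_i^\top=J_i/m$, where $J_i$ projects onto one of the two coordinate blocks. Then $\sum_iJ_i/m=I$. By Cauchy–Schwarz, the events $\mathcal E_i^c$ contribute $o(1)$ in total. Hence

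$$
\mathbb EX(w)=\sum_i\mathbb E[\zeta_iv_i^\top NSv_i]-\mathbb E\operatorname{tr}(NS)=\frac1m\sum_i\mathbb E\operatorname{tr}[J_iN(S_i-S)]+o(1).
$$

On $\mathcal E$, the matrix $S_i-S$ has rank at most one and norm at most $Cn/m$. The event $\mathcal E^c$ again contributes $o(1)$. Thus $|\mathbb EX(w)|\le Cn/m$.

*Step 3: variance.* Resample one pair $(v_i,\zeta_i)$. If both configurations are regular, $S$ changes by a matrix of rank at most two. By the middle expression in (9), $X(w)$ then changes by at most $Cn/m$. Otherwise it changes by at most $Cn^2/m$, and this case has probability at most $2e^{-cm}$. By (F3), $\operatorname{Var}X(w)\le Cn^2/m$. Combining this with Step 2 proves the lemma. ∎

**Lemma 5 (Accuracy at one scale).** Let $\delta=\varepsilon4^{-p}/2$. For every fixed positive $R\ge\|A\|_p$ and large $n$,

$$\Pr\big[|\widehat E_R-\|A\|_p^p|>\delta R^p\big]\le2n^{-1/10}.$$

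*Proof.* Rescale so that $\beta=1$. Hölder's inequality and the definition of $m$ give

$$\|A\|_q^q\le n^{1-q/p}R^q=m,\qquad R^p=n(m/n)^{p/q}\ge\frac{C_0n}{\varepsilon(\log n)^p}. \tag{10}$$

For large $n$ we have $K\ge2$. On the real line, $0\le\varphi(u)\le\min\{2^\ell,u^{2\ell}\}$, and $\varphi\ge1$ on $[\pi/2,3\pi/2]$. Hence $c\le c_\varphi\le C$. We compare (5) with (4) on three ranges.

*Step 1: $t>t_1$.* The omitted part is at most $Cnt_1^{-p}\le Cn/(\log n)^p$. By (10), it is at most $\delta R^p/2$ when $C_0(p)$ is large.

*Step 2: $t_0\le t\le t_1$.* Let $\psi(u)=e^{-u^2/K}\cos u$ and $g=\varphi-1$. The boundary $\partial\Omega$ consists of two arcs and four rays. Put $u=tw$ for $w\in\partial\Omega$.

On the arcs, $|u|\le K$, so $|\psi(u)|\le e^{2K}$. On the rays, and in the sectors around the real axis that they bound,

$$|\psi(u)|\le\exp\Big(\frac{|u|}{\sqrt5}-\frac{3|u|^2}{5K}\Big)\le\exp\Big(\frac K2-\frac{|u|^2}{2K}\Big).$$

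We have $|g|\le2^\ell\max\{|\psi|,|\psi|^\ell\}$, $e^{2\ell K}=n^{1/10}$ and $t\ge n^{-1/10}$. Therefore

$$\int_{\partial\Omega}|g(tw)|\,\frac{|dw|}{|w|}\le Cn^{1/10}\log n .$$

On $\mathcal R$, all eigenvalues of $QD$ and $D$ lie outside $\Omega$. Since $\varphi(0)=0$, we have $\operatorname{tr}\varphi(tZ)=\operatorname{tr}\varphi(tQD)$. The decay of $g$ in the sectors justifies Cauchy's formula. With (9), it gives

$$\operatorname{tr}\varphi(tZ)-\operatorname{tr}\varphi(tD)=\frac1{2\pi i}\int_{\partial\Omega}g(tw)X(w)\,\frac{dw}w ,$$

where the contour is oriented as the boundary of $\mathbb C\setminus\Omega$.

Also $\operatorname{tr}\varphi(tD)=2\sum_i\varphi(t\sigma_i(A))$ and $\int_{t_0}^\infty t^{-1-p}dt\le n^{1/10}$. By Lemma 1, the expected error from this range, restricted to $\mathcal R$, is at most $Cn^{7/10}\log^2n$. By Markov's inequality, the error is at most $Cn^{4/5}\log^2n=o(R^p)$, except with probability $n^{-1/10}+e^{-cm}$.

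*Step 3: $t<t_0$.* Put $L=1/t_0$ and

$$f(\sigma)=\frac1{c_\varphi}\int_0^{t_0}\varphi(t\sigma)\frac{dt}{t^{1+p}}=\frac{\sigma^p}{c_\varphi}\int_0^{\sigma/L}\varphi(u)\frac{du}{u^{1+p}}.$$

The bounds on $\varphi$ imply $f(\sigma)\le CL^p(\sigma/L)^{2\ell}$ and $0\le f'(\sigma)\le C\sigma^{p-1}$.

Apply Lemma 3 with $b=L^{1/2}$. By (F1), $P_1^\top$ and $P_2^\top$ distort lengths on the singular subspaces of $A_h$ by factors in $1\pm2L^{-1/4}$. The failure probability is at most $4e^{-m/(2b)}$. Weyl's inequality then gives

$$|\sigma_i(Y)-\sigma_i(A)|\le5L^{-1/4}\sigma_i(A)+10L^{1/2}\qquad(i\le n),$$

where $\sigma_i(Y)=0$ for $i>m$.

If $\sigma_i(A)\ge L^{3/4}$, the relative error is at most $15L^{-1/4}$. These indices change $\sum_if(\sigma_i)$ by at most $CL^{-1/4}R^p$. For every other index, both singular values are at most $2L^{3/4}$. These indices contribute at most $CnL^{p-\ell/2}\le Cn/L$. Both errors are $o(R^p)$ by (10). ∎

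We now turn to the lower bound. For an orthonormal sketch, the adjoint $\mathcal L^*z=\sum_az_aM_a$ is an isometry.

**Lemma 6 (Coverage by low-rank noise).** Fix an orthonormal sketch of dimension $k\ge1$ and any integer $r\ge1$. Let $P_1,P_2\in\mathbb R^{n\times r}$ have independent $N(0,1/r)$ entries. Define the symmetric matrix $\Gamma_r$ by

$$z^\top\Gamma_rz=\|P_1^\top M\|_F^2+\|MP_2\|_F^2+\|P_1^\top MP_2\|_F^2,\qquad M=\mathcal L^*z .$$

The expected number of eigenvalues of $\Gamma_r$ below $1/400$ is at most $Ck(\sqrt k/r)^3$, where $C$ is universal.

*Proof.* Put $u=r/\sqrt k$. We may assume $u\ge7$, since the claim is otherwise trivial. Set $\tau=r/\sqrt u\ge1$ and $\eta=1/36$.

The matrices $\sum_aM_aM_a^\top$ and $\sum_aM_a^\top M_a$ both have trace $k$. Let $\Pi_1$ and $\Pi_2$, respectively, project onto their eigenvectors with eigenvalue above $\tau$. Each projection has rank at most $k/\tau=ru^{-3/2}$. Write $\Pi_j^\perp=I-\Pi_j$.

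*Step 1: the one-sided terms.* Let $B_i$ be the $n\times k$ matrix with columns $\Pi_2^\perp M_a^\top e_i$. For $x\sim N(0,I_n)$, put $G(x)=\sum_{i,j}x_ix_jB_i^\top B_j$. Then $z^\top G(x)z=|x^\top M\Pi_2^\perp|^2$, and

$$\bar G:=\mathbb EG(x)=\sum_iB_i^\top B_i\preceq I,\qquad\sum_iB_iB_i^\top=\Pi_2^\perp\Big(\sum_aM_a^\top M_a\Big)\Pi_2^\perp\preceq\tau I.$$

As in (2), the Gaussian fourth moment has a main term, a transpose term and a trace term:

$$\mathbb EG(x)^2=\bar G^2+\sum_{i,j}B_i^\top B_jB_i^\top B_j+\sum_{i,j}B_i^\top B_jB_j^\top B_i .$$

The last sum is at most $\tau I$. By Cauchy–Schwarz, the quadratic form of the middle sum is at most that of the last. Hence $\mathbb EG(x)^2\preceq3\tau I$.

For $\theta>0$, the inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log s\le s-1$ give

$$\log\mathbb Ee^{-\theta G(x)}\preceq-\theta\bar G+\tfrac32\tau\theta^2I.$$

Let $\widehat G$ be the average of $G(x)$ over the $r$ columns of $\sqrt rP_1$. Apply (F4), including $\theta r\bar G$ as a deterministic summand:

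$$\mathbb E\operatorname{tr}e^{\theta r(\bar G-\widehat G)}\le ke^{3r\tau\theta^2/2}.$$

Take $\theta=\eta/(3\tau)$. The expected number of eigenvalues of $\bar G-\widehat G$ above $\eta$ is then at most $ke^{-\eta^2\sqrt u/6}$.

The same argument applies on the other side. Thus, on a subspace of expected codimension at most $2ke^{-\eta^2\sqrt u/6}$,

$$\|M\Pi_2^\perp\|_F^2\le\|P_1^\top M\|_F^2+\eta|z|^2,\qquad\|\Pi_1^\perp M\|_F^2\le\|MP_2\|_F^2+\eta|z|^2. \tag{11}$$

*Step 2: the remaining block.* For $j=1,2$, let the columns of $U_j$ be an orthonormal basis for the range of $\Pi_j$. By (F1), except with probability $4e^{-r/32}$, both matrices $P_j^\top U_j$ have smallest singular value at least $1/2$. Condition on two such matrices. Their pseudoinverses $N_j$ are left inverses, and $\|N_j\|\le2$. Write

$$S_j:=U_jN_jP_j^\top=\Pi_j+V_j,\qquad V_j:=U_jN_jP_j^\top\Pi_j^\perp .$$

If $\Pi_j=0$, take $S_j=V_j=0$. Expanding $V_1MV_2^\top$ gives

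$$\Pi_1M\Pi_2=S_1M\Pi_2+\Pi_1MS_2^\top-S_1MS_2^\top+V_1MV_2^\top. \tag{12}$$

The matrices $\Pi_j^\perp P_j$ are independent of each other and of the conditioning. Therefore

$$\mathbb EV_j^\top V_j=\frac{\|N_j\|_F^2}r\,\Pi_j^\perp\preceq4u^{-3/2}I.$$

The quadratic form $z\mapsto\|V_1MV_2^\top\|_F^2$ thus has expected trace at most $16ku^{-3}$. It is at most $\eta|z|^2$ on a subspace of expected codimension at most $16ku^{-3}/\eta$.

*Step 3: combining the bounds.* Take a unit vector $z$ in the intersection of the subspaces from Steps 1 and 2. Put $\gamma=(z^\top\Gamma_rz)^{1/2}$. The first three terms on the right of (12) have Frobenius norms at most $2\gamma$, $2\gamma$ and $4\gamma$. With (11),

$$1\le\|\Pi_1^\perp M\|_F+\|M\Pi_2^\perp\|_F+\|\Pi_1M\Pi_2\|_F\le10\gamma+3\sqrt\eta .$$

Hence $\gamma\ge1/20$. By the Courant–Fischer theorem, the expected number of eigenvalues below $1/400$ is at most

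$$2ke^{-\eta^2\sqrt u/6}+4ke^{-r/32}+16ku^{-3}/\eta\le Cku^{-3},$$

where we used $r\ge u$. ∎

**Proof of Lemma 2.** Let $G$ be an $n\times n$ standard Gaussian matrix, so that $\mathbb E\|G\|_p\le Cn^{1/2+1/p}$. For $p\ge2$, take $H=\sqrt r\,G$. Then $\Gamma=rI$ and all claims follow.

For $p<2$, put $J=\lceil\log_2n\rceil$, $r_j=2^jr$ and $a_j=2^{-5j/4}r$. For each $j=0,\dots,J$, independently form

$$H_j=P_1G_1+G_2P_2^\top+P_1G_3P_2^\top .$$

Here $P_1,P_2$ are as in Lemma 6 with $r_j$ columns, and $G_1,G_2,G_3$ are independent standard Gaussian matrices of compatible sizes. Define

$$H=n^{1/3}G+\sum_{j=0}^J\sqrt{a_j}\,H_j. \tag{13}$$

Each $H_j$ has rank at most $2r_j$ and $\mathbb E\|H_j\|_F^2=3n^2$. Since $1\le p<2$,

$$\sqrt{a_j}\,\mathbb E\|H_j\|_p\le C\sqrt{a_j}\,n\,r_j^{1/p-1/2}\le C2^{-j/8}\,nr^{1/p}. \tag{14}$$

Summing over $j$ proves the norm bound.

Let $\mathcal F$ be generated by the matrices $P_1,P_2$ at all levels. Given $\mathcal F$, the vector $\mathcal LH$ is centered Gaussian with covariance

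$$\Gamma=n^{2/3}I+\sum_ja_j\Gamma_{r_j}.$$

Let $b_j$ count the eigenvalues of $\Gamma$ below $a_j/400$. Since $\Gamma\succeq a_j\Gamma_{r_j}$ and $k\le r^2$, Lemma 6 gives $\mathbb Eb_j\le Ck8^{-j}$. Grouping the eigenvalues by size,

$$
\mathbb E\operatorname{tr}\Gamma^{-2}\le\frac{Ck}{a_0^2}+C\sum_{j<J}\frac{\mathbb Eb_j}{a_{j+1}^2}+\frac{\mathbb Eb_J}{n^{4/3}}\le\frac{Ck}{r^2}\sum_{j\ge0}2^{-j/2}+\frac{Ck}{n^3}\le\frac{Ck}{r^2}.\qquad∎
$$

**Lemma 7 (Moment-matched amplitudes).** Let $p\ge1$ not be an even integer, and let $\alpha\ge1$. There is $\eta=\eta(p,\alpha)>0$ such that, for every integer $d\ge1$, two probability measures $\nu_0,\nu_1$ on $[0,1]$ have equal even moments up to degree $d$ and satisfy

$$\int s^p\,d\nu_1\ge\alpha\int s^p\,d\nu_0,\qquad\int s^p\,d\nu_1\ge(\eta^2/d)^p .$$

*Proof.* Choose the integer $j\ge0$ with $2j<p<2j+2$. Let $\eta\le1/2$ and $\omega(s)=s^p+(\eta^2/d)^p$. Suppose that $f$ is an even polynomial of degree at most $d$ with $|f|\le\omega$ on $[0,1]$.

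The function $F(u)=d^pf(\sin(u/d))$ is even and entire, of exponential type at most $1$. On $\mathbb R$ it satisfies $|F(u)|\le|u|^p+\eta^{2p}$. Hence $F(u)(\sin u/u)^{2j+2}$ is bounded by $2$ on $\mathbb R$. On the unit disc, $|\sin u/u|\ge4/5$. By (F5), $|F|\le C$ on that disc. Therefore

$$F(u)=\sum_{i=0}^jc_iu^{2i}+O(|u|^{2j+2})\qquad(|u|\le1/2),$$

with a constant depending only on $p$.

The polynomial part is bounded by $C\eta^{2p}$ on $[-\eta^2,\eta^2]$. Equivalence of norms on polynomials of degree $2j$ gives $|c_i|\le C\eta^{2p-4i}$. Consequently,

$$|F(\eta)|\le C\eta^p\big(\eta^{p-2j}+\eta^{2j+2-p}\big).$$

Put $s_*=\sin(\eta/d)\ge\eta/(2d)$. For small enough $\eta(p,\alpha)$, we obtain $|f(s_*)|\le s_*^p/\alpha$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[0,1]$ with $\int\omega\,d|\mu|\le s_*^p/\alpha$ and $\int f\,d\mu=f(s_*)$ for every even polynomial of degree at most $d$. Taking $f=1$ gives

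$$z:=\mu_+([0,1])=1+\mu_-([0,1]).$$

Set $\nu_0=\mu_+/z$ and $\nu_1=(\delta_{s_*}+\mu_-)/z$. Their even moments agree up to degree $d$, and

$$\int s^pd\nu_0\le\frac{s_*^p}{\alpha z},\qquad\int s^pd\nu_1\ge\frac{s_*^p}z,\qquad z\,(\eta^2/d)^p\le s_*^p .$$

These inequalities give both claims. ∎

**Lemma 8 (Hiding one spike).** Let $n$ be large, and let $\nu_0,\nu_1$ on $[0,1]$ have equal even moments up to degree $d=\lceil6\log_2n\rceil$. Suppose that $\Gamma\succeq n^{2/3}I$ and $\operatorname{tr}\Gamma^{-2}\le1/100$. Take independent $g\sim N(0,\Gamma)$, $x,y\sim N(0,I_n)$ and $s\sim\nu_b$. For any orthonormal sketch, the laws of $g+s\,\mathcal L(xy^\top)$ for $b=0,1$ are at total variation distance at most $8n^{-3}$.

*Proof.* *Step 1: truncation.* Let $z=\mathcal L(xy^\top)$. For all $x,y$,

$$|\Gamma^{-1}z|^2\le n^{-4/3}|x|^2|y|^2 .$$

Given $x$, the left side is a positive semidefinite quadratic form in $y$, of norm at most $n^{-4/3}|x|^2$. Its trace is $x^\top Nx$ for a fixed matrix $N\succeq0$ with $\operatorname{tr}N=\operatorname{tr}\Gamma^{-2}$ and $\|N\|\le n^{-1/3}$.

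Apply (F2) with $t=3\log n$ to $|x|^2$, to $x^\top Nx$, and then to the form in $y$. With probability at least $1-3n^{-3}$,

$$|\Gamma^{-1}z|^2\le4\operatorname{tr}\Gamma^{-2}+45n^{-1/3}\log n\le1/16 .$$

Let $\pi$ be the law of $z$ conditioned on $|\Gamma^{-1}z|\le1/4$. It is symmetric. Replacing the law of $z$ by $\pi$ in both experiments costs at most $6n^{-3}$ in total variation.

*Step 2: the overlap.* Let $z,z'\sim\pi$ be independent, and put $O=z^\top\Gamma^{-1}z'$. Given $z'$, we have $O=x^\top Ty$, where $T=\mathcal L^*\Gamma^{-1}z'$ and $\|T\|_F\le1/4$. For unconditioned Gaussian $x,y$,

$$\mathbb Ee^{\pm2x^\top Ty}=\det(I-4T^\top T)^{-1/2}\le(1-4\|T\|_F^2)^{-1/2}\le2/\sqrt3 .$$

Conditioning increases each expectation by a factor of at most two. Hence $\mathbb Ee^{2|O|}\le5$.

*Step 3: the second moment.* Let $L_b$ be the likelihood ratio of the truncated experiment with respect to $N(0,\Gamma)$. Gaussian integration gives $\mathbb E[L_bL_{b'}]=\mathbb Ee^{ss'O}$, with independent $s\sim\nu_b$ and $s'\sim\nu_{b'}$. Thus

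$$\mathbb E(L_0-L_1)^2=\sum_{i\ge0}\Big(\int s^i\,d(\nu_0-\nu_1)\Big)^2\frac{\mathbb EO^i}{i!}.$$

Odd terms vanish by symmetry, and even terms with $i\le d$ vanish by moment matching. The sum is therefore at most $2^{-d}\,\mathbb Ee^{2|O|}\le5n^{-6}$. By Cauchy–Schwarz, the truncated laws are at distance at most $2n^{-3}$. ∎

### B.4 Main theorems

**Proof of Theorem 1.** The case $A=0$ is immediate. Otherwise, apply Chebyshev's inequality to each side of the sketch in turn. With probability $1-O(1/m)$,

$$\tfrac12\|A\|_F\le\|Y\|_F\le2\|A\|_F .$$

Since $n^{-1/2}\|A\|_F\le\|A\|_p\le n^{1/2}\|A\|_F$, the initial guess then lies in $[\|A\|_p,\,4n^{3/2}\|A\|_p]$. This deterministic interval contains $O(\log n)$ powers of two. With probability $1-o(1)$, the estimate of Lemma 5 holds at all of them.

Let $R_*$ be the least power of two with $R_*\ge\|A\|_p$. Then

$$\widehat E_{R_*}\ge(2^{-p}-\delta)R_*^p\ge(R_*/4)^p .$$

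So the algorithm stops, within its iteration limit, at some $R\ge R_*$. At that scale, $\|A\|_p^p\ge(4^{-p}-\delta)R^p\ge4^{-p}R^p/2$. Consequently,

$$|\widehat E_R-\|A\|_p^p|\le\delta R^p\le\varepsilon\|A\|_p^p .$$

Taking $p$th roots proves (1). The sketch has dimension $m^2$. ∎

**Proof of Theorem 2.**

*Step 1: two indistinguishable inputs.* Take $\nu_0,\nu_1$ from Lemma 7 with $d=\lceil6\log_2n\rceil$, and take $H$ from Lemma 2. The parameters $\alpha$ and $r$ are chosen below. With $N=\lfloor n/16\rfloor$, define

$$A_b=H+\Xi_b,\qquad\Xi_b=\sum_{i=1}^Ns_ix_iy_i^\top ,$$

where $s_i\sim\nu_b$ and $x_i,y_i\sim N(0,I_n)$ are independent of each other, of $H$ and of $\mathcal F$.

Fix an orthonormal sketch with $k\le r^2$, and condition on $\mathcal F$. If $\operatorname{tr}\Gamma^{-2}\le1/100$, change the amplitude laws one at a time. Adding the other independent spikes cannot increase total variation, so Lemma 8 bounds each change by $8n^{-3}$. Averaging over $\mathcal F$ and applying Markov's inequality gives

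$$d_{\rm TV}(\mathcal LA_0,\mathcal LA_1)\le Ck/r^2+n^{-2}.$$

This is at most $1/5$ when $k\le cr^2$.

Suppose that the $(1\pm\varepsilon)$ intervals around $\|A_0\|_p$ and $\|A_1\|_p$ lie on opposite sides of a deterministic threshold, each with probability at least $0.95$. A sketch satisfying (1) then distinguishes the two inputs with advantage at least $1/3-0.1>1/5$. The total variation bound holds for every realization of a random sketch, so

$$k_{p,\varepsilon}(n)\ge cr^2. \tag{15}$$

It remains to establish this separation with $r$ of the required size.

*Step 2: the norms of the spikes.* Put $\mu_1=\int s^pd\nu_1$ and $\Delta=n(N\mu_1)^{1/p}$. By Lemma 7,

$$\Delta\ge c_{p,\alpha}\,n^{1+1/p}/\log n. \tag{16}$$

By (F1), the two $n\times N$ matrices with columns $x_i$ and $y_i$ have all singular values in $[\sqrt n/2,\,3\sqrt n/2]$ with probability $1-o(1)$. On that event,

$$\frac n4\Big(\sum_is_i^p\Big)^{1/p}\le\|\Xi_b\|_p\le3n\Big(\sum_is_i^p\Big)^{1/p}.$$

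Under $\nu_1$, the sum has mean $N\mu_1\to\infty$ and variance at most $N\mu_1$. Under $\nu_0$, its mean is at most $N\mu_1/\alpha$. Chebyshev's and Markov's inequalities give

$$\Pr\big[\|\Xi_1\|_p\ge\Delta/8\big]=1-o(1),\qquad\Pr\big[\|\Xi_0\|_p\le3(50/\alpha)^{1/p}\Delta\big]\ge0.98-o(1). \tag{17}$$

*Step 3: proof of (i).* Put $\kappa=(1-\varepsilon)/100$, and choose $\alpha$ so that $3(50/\alpha)^{1/p}\le\kappa$. Take $r=\lfloor c'n/(\log n)^q\rfloor$ with $c'=c'(p,\varepsilon)$ small. By Lemma 2, (16) and Markov's inequality, $\|H\|_p\le\kappa\Delta$ with probability at least $0.98$.

Hence each of the following holds with probability at least $0.95$:

$$(1+\varepsilon)\|A_0\|_p\le4\kappa\Delta=\frac{(1-\varepsilon)\Delta}{25},\qquad(1-\varepsilon)\|A_1\|_p\ge\frac{(1-\varepsilon)\Delta}{10}.$$

This is the required separation, and (15) proves (i).

*Step 4: proof of (ii).* Let $p=1$ and $\alpha=15000$. The constant in (16) is now universal, and the bound on $\|\Xi_0\|_1$ in (17) is $\Delta/100$. Put $\mu_H=\mathbb E\|H\|_1$. Take $r=\lfloor c'n/(\varepsilon\log n)\rfloor$ with $c'$ universal and small. By Lemma 2, $\varepsilon\mu_H\le\Delta/100$ for large $n$.

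First, $\|H\|_1$ concentrates. View it as a function of the standard Gaussian matrices underlying (13). Subgradients of the nuclear norm have operator norm at most one. At level $j$, the gradient with respect to each of the five underlying matrices therefore has expected squared norm at most $Ca_jn^2$. For example, the squared gradient with respect to $G_3$ is at most $a_j\|P_1\|_F^2\|P_2\|_F^2$, whose mean is $a_jn^2$. The term $n^{1/3}G$ contributes at most $n^{5/3}$. By (F3),

$$\operatorname{Var}\|H\|_1\le Crn^2=o(\Delta^2).$$

The triangle inequality now gives, with probability at least $0.98-o(1)$,

$$\|A_0\|_1\le\mu_H+\Delta/100+o(\Delta). \tag{18}$$

Second, the spikes in $A_1$ add to the nuclear norm of the mask. Let $H'$ be the sum of the terms $\sqrt{a_j}H_j$ in (13) with $2^j\le\sqrt{\log n}$. Its rank is at most $4r\sqrt{\log n}=o(n)$. By (14), $\mathbb E\|H-H'\|_1=o(\Delta)$.

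Write a compact singular value decomposition $H'=U\Sigma V^\top$. Duality between the nuclear and operator norms gives

$$\|H'+\Xi_1\|_1\ge\|H'\|_1+\langle UV^\top,\Xi_1\rangle+\|(I-UU^\top)\,\Xi_1\,(I-VV^\top)\|_1 .$$

Condition on $H'$. The middle term is centered with variance at most $n^2=o(\Delta^2)$. The last term is the nuclear norm of a spike matrix of the same form, in dimension $n-o(n)$. The argument of Step 2 shows that it is at least $\Delta/8$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$\|A_1\|_1\ge\mu_H+\Delta/10. \tag{19}$$

Since $\varepsilon\le1/2$ and $\varepsilon\mu_H\le\Delta/100$, (18) and (19) imply

$$(1+\varepsilon)\|A_0\|_1\le\mu_H+0.025\Delta+o(\Delta),\qquad(1-\varepsilon)\|A_1\|_1\ge\mu_H+0.04\Delta .$$

The threshold $\mu_H+0.03\Delta$ separates the two cases. By (15), $k_{1,\varepsilon}(n)\ge cn^2/(\varepsilon^2\log^2n)$ with a universal constant. ∎
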